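# Sharp sample size thresholds for likelihood-based selection of non-decomposable Gaussian graphical models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $n$ samples from a Gaussian graphical model with $p$ vertices and at most $q$ edges, we ask when graphs can be compared by their maximized likelihoods. The existing theory of edge tests and of the extended Bayesian information criterion (EBIC) in growing dimension relies on decomposability. We determine the worst-case answer for general graphs, at every sparsity level from $q\asymp p$ to $q\asymp p^2$. The likelihood ratio statistic for one absent edge has its classical $\chi^2_1$ limit when $n\gg pq$. Under a minimum signal condition, the EBIC is consistent when $n\gg pq/\log p$. Neither result restricts the condition number, and both thresholds are attained by well-conditioned models. Thus the EBIC can need order $p^3/\log p$ samples. It can need order $p^2/\log p$ samples even with maximum degree four, bounded variances and edges of constant strength, so the consistency theorem of Foygel and Drton is false without decomposability. Finally, we show that conditioning on sufficient statistics, in place of maximizing over parameters, removes the obstruction. The resulting criterion recovers all such bounded-degree models from $O(\log p)$ samples.

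## 1 Introduction

A standard way to learn a graphical model is to fit candidate graphs by maximum likelihood and compare the fits. In the Gaussian case this goes back to Dempster [5]. Two graphs that differ by one edge are compared by a likelihood ratio test. Larger collections are ranked by the BIC [22] or by its extension to large model spaces [3, 7]. The classical justification of these procedures keeps the dimension $p$ fixed, but they are routinely used when $p$ is large. This paper studies how the sample size $n$ must grow with the graph for them to remain valid.

The question is well understood for decomposable graphs, those without chordless cycles of length four or more. There the likelihood ratio is a product of independent Beta variables [6, 18]. Foygel and Drton [7] used this fact to prove that the EBIC is consistent over decomposable graphs with at most $q$ edges when $n\gg(p+q)\log p$, for edges of constant strength. They also applied the criterion to non-decomposable graphs, as is now common, but their theorem leaves that case open. The Bayesian results of Lee and Cao [12] likewise concern decomposable graphs. Niu, Pati and Mallick [16] allow a non-decomposable truth, but search over decomposable graphs and recover a triangulation. For general graphs, the likelihood ratio has no closed form and its null distribution depends on unknown parameters.

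General likelihood theory gives reason for caution. Estimating many nuisance parameters biases the profile score [13, 15, 21]. In exponential families with $m$ parameters, normal approximation of the maximum likelihood estimator can require $n\gg m^2$ [19]. Breakdowns of the $\chi^2$ approximation have been located for logistic regression [23] and for several tests on means and covariance matrices [9]. These results do not determine whether a single edge of a graphical model can collect the bias produced by all the others.

We show that it can, and we find the largest possible effect. Our first result expands the likelihood ratio statistic of an absent edge, and shows that Wilks' theorem holds when $pq=o(n)$. Our second result is that the EBIC is consistent over all graphs with at most $q$ edges when $pq=o(n\log p)$, for the same range of tuning constants as in [7]. Our third result gives models showing that neither condition can be weakened. The failures occur even when $n$ is much larger than the number of parameters, and raising the penalty does not cure them in general. Our last result concerns a conditional analogue of the EBIC, whose sample size requirement is logarithmic in $p$.

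The analysis of the maximized likelihood uses two devices from Ravikumar, Wainwright, Raskutti and Yu [20]. One is to take the solution of the log-determinant program restricted to the true graph as a witness. The other is to locate that solution by Brouwer's theorem. Their purpose was to show that the second-order remainder is negligible. Here the remainder determines the answer, and we have to compute it.

Section 2 defines the procedures, and Section 3 states the results. Section 4 contains the proofs, with three technical lemmas proved in the appendices.

**Notation.** For matrices, $\langle A,B\rangle=\operatorname{tr}(A^TB)$, and $\|A\|_F$ and $\|A\|_2$ are the Frobenius and spectral norms. We write $A_N$ for the principal submatrix on an index set $N$, and $A_N^{-1}$ for $(A_N)^{-1}$. The letters $c,C$ denote positive universal constants that may change between appearances. Asymptotic statements refer to sequences of models with $n,p\to\infty$, and $a\ll b$ means $a=o(b)$.

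## 2 Background and problem set-up

### 2.1 Gaussian graphical models

We observe independent vectors $X^{(1)},\dots,X^{(n)}\sim N(0,\Sigma^*)$ in $\mathbb R^p$, with sample covariance $S=n^{-1}\sum_kX^{(k)}X^{(k)T}$. A graph is identified with its edge set $E$. Let $\mathcal S_E$ be the space of symmetric matrices whose off-diagonal entries vanish outside $E$. The true graph $E^*$ is the off-diagonal support of $\Theta^*=(\Sigma^*)^{-1}$, and $m=p+|E^*|$ is the number of parameters. As in [7], signal strength and variance are measured by
$$\theta=\frac{\min_{\{i,j\}\in E^*}|\Theta^*_{ij}|}{\|\Theta^*\|_2},\qquad \sigma^2=\|\Theta^*\|_2\max_i\Sigma^*_{ii}.$$
Thus $\theta\le1\le\sigma^2$. We set $\theta=1$ if $E^*$ is empty.

### 2.2 Deviances and information criteria

Define
$$\ell(\Theta)=\langle\Theta,S\rangle-\log\det\Theta,\qquad \ell_E=\inf\{\ell(\Theta):\Theta\in\mathcal S_E,\ \Theta\succ0\}.$$
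The likelihood ratio statistic, or *deviance*, of a pair $e\notin E^*$ is $\Lambda_e=n(\ell_{E^*}-\ell_{E^*+e})$. The information criterion with penalty $\lambda$ is
$$\mathrm{IC}_\lambda(E)=n\ell_E+\lambda|E|.$$
The EBIC takes $\lambda=\log n+4\gamma\log p$, and the BIC is the case $\gamma=0$.

The main theorem of Foygel and Drton [7] assumes that $|E^*|\le q$ and that, for fixed $\kappa>0$ and $\gamma$,
$$\sigma^2=O(1),\qquad p=O(n^\kappa),\qquad \gamma>1-\frac1{4\kappa},\qquad \frac{(p+2q)\log p}{\theta^2}=o(n).\tag{1}$$
It states that if $E^*$ is decomposable, then with probability tending to one it minimizes the EBIC among decomposable graphs with at most $q$ edges.

### 2.3 A conditional criterion

Let $\hat\rho_E=(S_{ij}/\sqrt{S_{ii}S_{jj}})_{\{i,j\}\in E}$ be the vector of sample correlations on the edges of $E$. Let $f_E$ be the Lebesgue density that this vector has when $\Sigma^*=I$, with $f_\emptyset=1$. The density exists whenever $n$ exceeds the maximum degree (Appendix C). Define
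$$\mathrm{CIC}_\lambda(E)=2\log f_E(\hat\rho_E)+\lambda|E|.\tag{2}$$
For $E\subset E'$, sufficiency implies that $f_{E'}/f_E$ is the conditional density of the additional correlations under *every* distribution in the model $E$. No nuisance parameter has to be estimated. This is the classical principle of conditional inference [1, 2]. It also underlies enumerative codes [4] and microcanonical model selection for networks [17].

The criterion is close to the EBIC. If $E$ is a forest, then
$$2\log f_E(\hat\rho_E)=(n-3)\sum_{e\in E}\log(1-\hat\rho_e^2)+|E|(\log n+O(1)),$$
whereas $n(\ell_E-\ell_\emptyset)=n\sum_{e\in E}\log(1-\hat\rho_e^2)$. So $\lambda$ in (2) plays the part of $4\gamma\log p$.

## 3 Main results and some consequences

We first define the quantity that governs the deviance. We then give sufficient conditions for testing and for selection, show that they are sharp, and turn to the conditional criterion.

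### 3.1 The bias coefficient

Let $\Theta\in\mathcal S_E$ be positive definite, with inverse $\Sigma$. Entries of $\Theta$ on $E$ are allowed to vanish. For any graph $E'$, put
$$\mathcal L_{E'}=\{\Sigma^{1/2}\Delta\Sigma^{1/2}:\Delta\in\mathcal S_{E'}\}.$$
Let $B_1,\dots,B_m$ be an orthonormal basis of $\mathcal L_E$, where $m=p+|E|$. For $e\notin E$, let $B_e$ be a unit vector of $\mathcal L_{E+e}$ orthogonal to $\mathcal L_E$. It is unique up to sign. Define
$$Q=\sum_{a=1}^mB_a^2,\qquad \beta_e(\Theta,E)=|\langle B_e,Q\rangle|,$$
and abbreviate $\beta_e=\beta_e(\Theta^*,E^*)$.

The matrix $Q$ does not depend on the basis, and its trace is $m$. The corresponding sum over a basis of all symmetric matrices is $\frac{p+1}2I$. Hence
$$0\preceq Q\preceq pI,\qquad \beta_e(\Theta,E)\le\|Q\|_F\le\sqrt{pm}.\tag{3}$$

### 3.2 Distribution of the deviance

**Theorem 1.** *Consider any sequence of models and pairs $e\notin E^*$ with $pm=o(n^2)$. There are random variables $\xi_n$ converging in distribution to $N(0,1)$ such that*
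$$\sqrt{\Lambda_e}=\Big|\xi_n+\sqrt{2/n}\,\beta_e\Big|+o_P\Big(1+\sqrt{pm/n}\Big).$$

Together with (3), this gives the following version of Wilks' theorem.

**Corollary 1.** *If $pm=O(n)$ and $2\beta_e^2/n\to\mu$, then $\Lambda_e$ converges to the $\chi^2_1$ law with noncentrality $\mu$. If $pm=o(n)$, the limit is central.*

Nothing is assumed about the graph or the covariance matrix. When $m\gg p$, the condition is weaker than the generic requirement $m^2=o(n)$.

### 3.3 Model selection consistency

**Theorem 2.** *Let $q\ge\max(p,|E^*|)$, and let $\lambda\ge(4+\delta)\log p$ for a fixed $\delta>0$. Suppose that*
$$\lambda(q+\theta^{-2})=o(n)\qquad\text{and}\qquad pq=o(n\lambda).\tag{4}$$
*Then, with probability tending to one, $E^*$ is the unique minimizer of $\mathrm{IC}_\lambda$ among all graphs with at most $q$ edges.*

**Corollary 2.** *Let $q\ge\max(p,|E^*|)$, $p=O(n^\kappa)$ and $\gamma>1-1/(4\kappa)$. The EBIC is consistent over all graphs with at most $q$ edges if*
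$$n\gg\frac{\log(np)}{\theta^2}+\frac{pq}{\log p}.$$

*Proof.* We have $\lambda\ge(1/\kappa+4\gamma)\log p-O(1)$, and $1/\kappa+4\gamma>4$. We may assume $q\le p^2$, and then $n\gg pq/\log p$ implies $q\log(np)=o(n)$. So Theorem 2 applies. ∎

### 3.4 Matching lower bounds

The next result shows that the bound (3) is attained up to a constant at every sparsity level.

**Theorem 3.** *For all sufficiently large $p$, the following hold.*

*(a) For every $q$ with $6p\le q\le\binom p2$, there are a matrix $\Theta^*$ with eigenvalues in $[1/4,2]$ and a pair $e\notin E^*$ such that*
$$|E^*|<q,\qquad\theta\ge c/\sqrt p,\qquad\beta_e\ge c\sqrt{pq}.$$

*(b) There are a matrix $\Theta^*$ whose graph has maximum degree at most four and a pair $e\notin E^*$ such that*
$$\sigma^2\le C,\qquad\theta\ge c,\qquad\beta_e\ge cp.$$

Since $m\le2q$, Theorem 1 immediately gives the following consequence.

**Corollary 3.** *Consider the models in part (a), or those in part (b) with $q=3p$. If $\sqrt{pq}\ll n\ll pq$, then $\mathbb P[\Lambda_e\ge c\,pq/n]\to1$. If in addition $n\lambda=o(pq)$, then*
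$$\mathbb P\big[\mathrm{IC}_\lambda(E^*+e)<\mathrm{IC}_\lambda(E^*)\big]\to1.$$

In this range, the $\chi^2_1$ test at any fixed level rejects a true null hypothesis with probability tending to one. When $n\asymp pq$, Corollary 1 shows that every subsequential limit of $\Lambda_e$ is noncentral. So $pq=o(n)$ is the exact worst-case condition for Wilks' theorem. Similarly, when $q\log p\ll n\ll pq/\log p$, the EBIC with any fixed $\gamma\ge0$ satisfies the first condition in (4) and is inconsistent.

#### 3.4.1 Bounded-degree graphs

For $\gamma>3/4$, the models in part (b) satisfy all of (1), with $\kappa=1$, as soon as $n\gg p\log p$. Nevertheless, the EBIC prefers a false graph throughout the range
$$p\log p\ll n\ll p^2/\log p.$$
Hence decomposability cannot be removed from the theorem of [7]. By Corollary 2, the upper end of this range is sharp.

#### 3.4.2 Dense graphs

Take $q=\binom p2$, so that the search is unrestricted. The worst-case threshold is then $p^3$ for the edge test and $p^3/\log p$ for the EBIC. On the same models, thresholding the sample partial correlations recovers the graph from order $p\log p$ samples.

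#### 3.4.3 Larger penalties

Suppose $\sqrt{pq}\ll n\ll pq/\log p$. Append to either model an independent pair of variables with correlation $\rho$, where
$$\sqrt{\log p/n}\ll\rho\ll\sqrt{pq}/n.$$
This new edge is well above the noise level. Deleting it raises $n\ell_E$ by $-n\log(1-\hat\rho^2)=O_P(1+n\rho^2)=o_P(pq/n)$. Exchanging it for $e$ therefore increases the maximized likelihood and keeps the number of edges fixed. So every penalty that depends only on the number of edges fails, even one chosen from the data.

### 3.5 Consistency of the conditional criterion

**Theorem 4.** *Suppose that $E^*$ has maximum degree at most $d$, where $1\le d<p$. Let $\lambda\ge(4+\delta)\log p$ with $\delta>0$, and assume*
$$n\ge C\,\frac d{\theta^2}\Big(\lambda+\log\frac{\sigma^2}\theta\Big).\tag{5}$$
*Then, with probability at least $1-2/p-2p^{-\delta/2}$, the graph $E^*$ is the unique minimizer of $\mathrm{CIC}_\lambda$ among all graphs of maximum degree at most $d$.*

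Consider the models of Theorem 3(b), and search over graphs of maximum degree five. The conditional criterion succeeds with $O(\log p)$ samples, while the EBIC needs order $p^2/\log p$.

Logarithmic sample sizes are known for other kinds of estimators, such as the $\ell_1$-penalized likelihood under incoherence [20] and the local search procedures of Misra, Vuffray and Lokhov [14]. Theorem 4 does not improve on the rate in [14]. It shows that a global information criterion can work at logarithmic sample size on arbitrary bounded-degree graphs, without an incoherence condition or a bounded condition number.

## 4 Proofs of main results

All the procedures are invariant under rescaling of the data, so in the proofs of Theorems 1, 2 and 4 we assume $\|\Theta^*\|_2=1$.

### 4.1 The witness construction

Write $\Theta=\Theta^{*1/2}(I+A)\Theta^{*1/2}$, and put
$$W=\Theta^{*1/2}S\,\Theta^{*1/2}-I=\frac1n\sum_{k=1}^n(g_kg_k^T-I),$$
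where the $g_k$ are independent standard Gaussian vectors. Then
$$L(A):=\ell(\Theta)-\ell(\Theta^*)=\langle W,A\rangle+h(A),\qquad h(A)=\operatorname{tr}A-\log\det(I+A).$$
The gradient is
$$\nabla L(A)=W+A-R(A),\qquad R(A)=A^2(I+A)^{-1}.$$
For $E\supseteq E^*$, we have $\Theta\in\mathcal S_E$ if and only if $A\in\mathcal L_E$. Let $P_E$ be the orthogonal projection onto $\mathcal L_E$, and set
$$P=P_{E^*},\qquad A_1=-PW,\qquad r=\|A_1^2\|_F.$$

The primal witness is the minimizer $\hat A$ of $L$ over $\mathcal L_{E^*}$, and the dual witness is $Z=\nabla L(\hat A)$. This one pair controls the likelihood of every competing graph.

### 4.2 Auxiliary results

#### 4.2.1 Control of the witness

**Lemma 1.** *If $r\le1/100$, then $\hat A$ exists, $Z=(I-P)(W-R(\hat A))$, and*
$$\|\hat A-A_1\|_F\le2r,\quad\|\hat A\|_2\le2\sqrt r,\quad\|R(\hat A)\|_F\le2r,\quad\|R(\hat A)-A_1^2\|_F\le7r^{3/2}.$$

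*Proof.* Let $A=A_1+U$ with $U\in\mathcal L_{E^*}$ and $\|U\|_F\le2r$. Since $\|A_1\|_2\le\sqrt r$, we have
$$\|A\|_2\le1.2\sqrt r\le0.12,\qquad\|A^2-A_1^2\|_F\le4r^{3/2}+4r^2\le4.4r^{3/2}.$$
Hence $\|R(A)\|_F\le1.44r/0.88\le2r$. The continuous map $U\mapsto PR(A_1+U)$ therefore sends this ball into itself, and has a fixed point by Brouwer's theorem.

At the fixed point, $P\nabla L(A)=U-PR(A)=0$. By strict convexity, $A=\hat A$, and the formula for $Z$ follows. The last bound follows from $R(A)-A^2=-AR(A)$. ∎

#### 4.2.2 Comparison with other graphs

Let $\psi(t)=t^2/(2(1+t))$.

**Lemma 2.** *Suppose $r\le1/100$ and $E\supseteq E^*$. Let $U\in\mathcal L_E$ satisfy $I+\hat A+U\succ0$, and put*
$$\tilde U=(I+\hat A)^{-1/2}U(I+\hat A)^{-1/2},\qquad t=\|\tilde U\|_F,\qquad z=(1+2\sqrt r)\|P_EZ\|_F.$$
*Then*
$$L(\hat A+U)-L(\hat A)=\langle Z,U\rangle+h(\tilde U)\ge\psi(t)-zt.\tag{6}$$
*Moreover, for any $a>2z$ and all $t\ge0$,*
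$$a\psi(t)-zt\ge-\frac{z^2}{2(a-2z)}.\tag{7}$$

*Proof.* The identity follows from $Z=W+I-(I+\hat A)^{-1}$. Each eigenvalue $\mu$ of $\tilde U$ lies in $(-1,t]$, so $\mu-\log(1+\mu)\ge\mu^2/(2(1+t))$. Summing gives $h(\tilde U)\ge\psi(t)$. Also $\|U\|_F\le(1+2\sqrt r)t$, which gives $\langle Z,U\rangle\ge-zt$.

The left side of (7) is negative only if $a/(1+t)>a-2z$. In that case it is at least $(a-2z)t^2/2-zt$, and minimizing over $t$ gives the bound. ∎

#### 4.2.3 Control of the sampling noise

The following moment bounds are proved in Appendix A.

**Lemma 3.** *If $n\ge p$, then $\mathbb Er^2\le72pm/n^2$. For every fixed symmetric $B$ with $\|B\|_F=1$,*
$$\mathbb E\langle B,A_1^2\rangle=\frac2n\langle B,Q\rangle,\qquad\operatorname{var}\langle B,A_1^2\rangle\le\frac{8p}{n^2}+\frac{60m^2}{n^3}.$$

We also use the standard tail bound for Gaussian quadratic forms. For symmetric $B$ with $\|B\|_F\le1$,
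$$\mathbb P\big[\langle W,B\rangle\ge2\sqrt{x/n}+2x/n\big]\le e^{-x}.\tag{8}$$
As in [11], this follows by diagonalizing $B$ and using $\log\mathbb Ee^{s(g^2-1)}\le s^2/(1-2|s|)$ for $|s|<1/2$.

**Lemma 4.** *Fix $\delta>0$ and suppose $q\log p=o(n)$. With probability tending to one, every $E\supset E^*$ with $k=|E\setminus E^*|\le q$ satisfies*
$$\tfrac n2\|(P_E-P)W\|_F^2\le(4+\delta/2)\,k\log p.$$

*Proof.* Fix a small $\eta>0$. For each $k\ge1$ there are at most $p^{2k}$ such graphs. The range of $P_E-P$ has dimension $k$, so its unit sphere has an $\eta$-net of size at most $(3/\eta)^k$. Apply (8) on these nets with $x=(2+\eta)k\log p=o(n)$. The total failure probability is at most $\sum_{k\ge1}(3p^{-\eta}/\eta)^k\to0$. Outside the failure event,
$$\tfrac n2\|(P_E-P)W\|_F^2\le(1+o(1))\frac{4+2\eta}{(1-\eta)^2}\,k\log p.$$
Now choose $\eta$ small in terms of $\delta$. ∎

### 4.3 Proof of Theorem 1

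Since $m\ge p$, the hypothesis gives $n\gg p$. Lemma 3 then gives $r=O_P(\sqrt{pm}/n)=o_P(1)$, so Lemmas 1 and 2 apply with probability tending to one.

Choose the sign of $B_e$ so that $\langle B_e,Q\rangle=-\beta_e$, and put $\zeta=\langle B_e,Z\rangle$. The variance in Lemma 3 is $o(pm/n^2)$, because $m\to\infty$ and $m/(pn)\le p/n\to0$. Lemma 1 therefore yields
$$\zeta=\langle B_e,W\rangle+\frac{2\beta_e}n+o_P\Big(\frac{\sqrt{pm}}n\Big).\tag{9}$$
The variable $\xi_n=\sqrt{n/2}\,\langle B_e,W\rangle$ is a standardized sum of independent terms with uniformly bounded fourth moments. Hence it converges to $N(0,1)$. In particular, $\zeta=o_P(1)$.

We have $P_{E^*+e}Z=\zeta B_e$. So (6) and (7), with $a=1$, give $\Lambda_e\le(1+o_P(1))n\zeta^2/2$. For the reverse inequality, take $U=-\zeta B_e$ in the identity (6), and use $h(\tilde U)\le t^2/(2(1-t))$ for $t<1$. Thus
$$\sqrt{\Lambda_e}=(1+o_P(1))\sqrt{n/2}\,|\zeta|.$$
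Substituting (9) and using $\beta_e\le\sqrt{pm}$ completes the proof. ∎

### 4.4 Proof of Theorem 2

By (4) and Lemma 3, $r^2=O_P(pq/n^2)=o_P(\lambda/n)$. Let $\hat\Theta$ be the precision matrix corresponding to $\hat A$. Each entry of $\hat\Theta-\Theta^*$ equals $\langle\hat A,B\rangle$ for a fixed symmetric $B$ with $\|B\|_F\le1$. By Lemma 1, its magnitude is at most $|\langle W,PB\rangle|+2r$. Then (8) and a union bound give
$$\max_{i,j}|\hat\Theta_{ij}-\Theta^*_{ij}|=O_P(\sqrt{\lambda/n})=o_P(\theta).\tag{10}$$
The remaining statements hold simultaneously for all competitors, with probability tending to one.

Let $E\ne E^*$ have at most $q$ edges. Put $k=|E\setminus E^*|$ and $l=|E^*\setminus E|$. Any positive definite $\Theta\in\mathcal S_E$ corresponds to $\hat A+U$ with $U\in\mathcal L_{\bar E}$, where $\bar E=E\cup E^*$. Define $t$ and $z$ by applying Lemma 2 to $\bar E$.

*False edges.* If $k=0$, then $z=0$. Otherwise, $\|P_{\bar E}Z\|_F\le\|(P_{\bar E}-P)W\|_F+2r$. By Lemma 4 and the bound on $r$, there is $\varepsilon\in(0,1/2)$, depending only on $\delta$, such that $nz^2/2\le(1-2\varepsilon)k\lambda$. In particular, $z=o(1)$ uniformly. Then (7) gives
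$$n\big[(1-\varepsilon)\psi(t)-zt\big]\ge-\frac{(1-2\varepsilon)k\lambda}{1-\varepsilon-2z}\ge-(1-\varepsilon)k\lambda.\tag{11}$$

*Missing edges.* By (10), $|\hat\Theta_{ij}|\ge\theta/2$ on $E^*$. Hence
$$l\theta^2/2\le\|\Theta-\hat\Theta\|_F^2\le\|U\|_F^2\le1.44\,t^2.$$
Since $\psi(t)\ge\min(t^2,1)/4$ and $l\le q$, the first condition in (4) gives
$$n\varepsilon\psi(t)\ge\frac{\varepsilon nl}{12}\min(\theta^2,1/q)\ge2l\lambda.\tag{12}$$

Add (11) and (12), apply (6), and take the infimum over $\Theta$. Including the penalty difference $\lambda(k-l)$, we obtain
$$\mathrm{IC}_\lambda(E)-\mathrm{IC}_\lambda(E^*)\ge\varepsilon k\lambda+l\lambda>0.\qquad∎$$

### 4.5 Proof of Theorem 3

We start from a base model in which $B_e$ is explicit. We then attach many new vertices, each of which contributes to $\langle B_e,Q\rangle$ with the same sign. At first some edges have weight zero, and a final perturbation makes all weights nonzero.

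#### 4.5.1 Accumulating the bias

Call a nonzero symmetric matrix $D$ a *normal direction* for $(\Theta,E,e)$ if $D$ vanishes on the diagonal and on $E$, and $\Theta D\Theta\in\mathcal S_{E+e}$. The matrix $\tilde D=\Theta^{1/2}D\Theta^{1/2}$ is then orthogonal to $\mathcal L_E$ and lies in $\mathcal L_{E+e}$. Therefore $B_e=\pm\tilde D/\|\tilde D\|_F$.

**Lemma 5.** *Let $D$ be a normal direction for $(\Theta,E,e)$, and let $N_1,\dots,N_k$ be sets of vertices. Add $k$ new vertices and use the precision matrix $\Theta\oplus I_k$. Let $E_0=E$, and let $E_1$ be obtained from $E$ by joining the $b$-th new vertex to all of $N_b$. Then*
$$\max_{i\in\{0,1\}}\beta_e(\Theta\oplus I_k,E_i)\ge\frac{|\sum_b\tau_b|}{4\|\tilde D\|_F},\qquad\text{where }\tau_b=\langle\Sigma_{N_b}^{-1},D_{N_b}\rangle.$$

*Proof.* The matrix $D\oplus0$ is a normal direction for both graphs. Let $\Pi_b$ be the projection onto the span of the columns of $\Sigma^{1/2}$ indexed by $N_b$. Let $y_b$ be the coordinate vector of the $b$-th new vertex.

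An orthonormal basis of $\mathcal L_{E_0}$ extends to one of $\mathcal L_{E_1}$ by adding the matrices $(vy_b^T+y_bv^T)/\sqrt2$, where $v$ runs over an orthonormal basis of the range of $\Pi_b$. Their squares are $(vv^T+y_by_b^T)/2$. So passing from $E_0$ to $E_1$ changes $\langle\tilde D\oplus0,Q\rangle$ by
$$\tfrac12\sum_b\langle\tilde D,\Pi_b\rangle=\tfrac12\sum_b\tau_b.$$
One of the two values has at least half this magnitude. ∎

The next lemma is proved in Appendix B.

**Lemma 6.** *Let $\Theta,\Theta'\in\mathcal S_E$ be positive definite, with $(1-\eta)\Theta\preceq\Theta'\preceq(1+\eta)\Theta$ and $\eta\le c$. Then*
$$|\beta_e(\Theta',E)-\beta_e(\Theta,E)|\le C\eta\sqrt{p(p+|E|)}.$$

#### 4.5.2 Proof of part (a)

Let $M$ be a power of two with $q/(12p)<M\le q/(6p)$. Let $H$ be the $M\times M$ Sylvester–Hadamard matrix, and let $H_+$ be the indicator matrix of its $+1$ entries. Then $HH^T=MI$ and $\langle H,H_+\rangle\ge M^2/2$. Put $\alpha=1/4$ and $u=\mathbf 1/\sqrt M$.

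*The base model.* Take two vertices $v_1,v_2$ and three further sets $V_1,V_2,V_3$ of size $M$. Let $\Theta$ have unit diagonal. Up to symmetry, its only nonzero off-diagonal blocks are
$$\Theta_{V_1v_1}=\Theta_{V_2v_2}=\alpha u,\qquad\Theta_{V_1V_3}=\alpha H/\sqrt M,\qquad\Theta_{V_2V_3}=\alpha I.$$
Then $\|\Theta-I\|_2\le\alpha(1+\sqrt2)<2/3$. Let $e=\{v_1,v_2\}$. Let $E$ contain all pairs except $e$ and the pairs in $V_1\times V_2$ at which $H=+1$.

*A normal direction.* Up to symmetry, define $D$ by
$$D_{v_1v_2}=1,\qquad D_{V_1V_2}=-\alpha^2H_+/M,$$
with zeros elsewhere. Then
$$(\Theta D\Theta)_{V_1V_2}=\alpha^2uu^T-\alpha^2H_+/M,$$
which vanishes wherever $H=+1$. So $D$ is a normal direction, and $\|\tilde D\|_F\le\frac53\|D\|_F\le3$.

*The bias.* Let $N$ consist of the base vertices outside $V_3$. By the Schur complement formula, $\Sigma_N^{-1}=\Theta_N-\Theta_{NV_3}\Theta_{V_3N}$. Since $\langle\Theta_N,D_N\rangle=0$,
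$$\langle\Sigma_N^{-1},D_N\rangle=2\alpha^4M^{-3/2}\langle H,H_+\rangle\ge\alpha^4\sqrt M.$$
Apply Lemma 5 with $k=p-3M-2\ge p/2$ and every $N_b=N$. One of the two graphs has bias coefficient at least $cp\sqrt M\ge c\sqrt{pq}$. Every edge meets the base, so there are at most $(3M+2)p<q$ edges.

*Nonzero weights.* Let $\Xi$ be symmetric, with independent random signs on the zero-weight edges of that graph and zeros elsewhere. Some realization has $\|\Xi\|_2\le C\sqrt p$ [24, Section 4.4]. Put $\Theta^*=(\Theta\oplus I_k)+w\Xi/\sqrt p$ for a small universal $w>0$. Its eigenvalues lie in $[1/4,2]$, its graph is the chosen one, and $\theta\ge c/\sqrt p$. By Lemma 6, $\beta_e\ge c\sqrt{pq}$ still holds. ∎

#### 4.5.3 Proof of part (b)

For every large even $M$, there is a 3-regular graph on $M$ vertices whose Laplacian has spectral gap at least a universal constant $\gamma_0\in(0,1)$ [10]. Take the largest even $M\le2p/5$.

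*The base model.* Take two copies $V_1,V_2$ of this graph, with corresponding marked vertices $v_1,v_2$, and one more vertex $y$. Define $\Theta$ by
$$x^T\Theta x=\sum_{\{i,j\}}(x_i-x_j)^2+(x_{v_1}-x_y)^2+(x_{v_2}-x_y)^2+x_y^2,$$
where the sum runs over the edges of both copies. Let $E$ be the graph of $\Theta$, and let $e=\{v_1,v_2\}$.

Under this model, $(X_{v_1},X_{v_2})$ has covariance $K=\begin{pmatrix}2&1\\1&2\end{pmatrix}$. The increment fields $(X_i-X_{v_1})_{i\in V_1}$ and $(X_i-X_{v_2})_{i\in V_2}$ are independent of each other and of this pair. The variance of each increment is an effective resistance, and so is at most $2/\gamma_0$. Thus all variances are bounded.

*A normal direction.* Put $D=\mathbf 1_{V_1}\mathbf 1_{V_2}^T+\mathbf 1_{V_2}\mathbf 1_{V_1}^T$. For $i=1,2$ we have $\Theta\mathbf 1_{V_i}=\mathbf 1_{\{v_i\}}-\mathbf 1_{\{y\}}$. So $\Theta D\Theta$ is supported on the vertices $v_1,v_2,y$. Hence $D$ is a normal direction, and $\|\tilde D\|_F^2=2$.

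*The bias.* Choose $k=M/2-1$ disjoint pairs of unmarked vertices in $V_1$. Let $N_b=\{i,j,i',j'\}$ consist of the $b$-th pair and its copy in $V_2$. Let $\Gamma_b\succ0$ be the covariance of $(X_i-X_{v_1},X_j-X_{v_1})$. Let $J$ be the $4\times2$ matrix whose columns indicate $\{i,j\}$ and $\{i',j'\}$. Then
$$\Sigma_{N_b}=(\Gamma_b\oplus\Gamma_b)+JKJ^T.$$
The Woodbury identity gives $J^T\Sigma_{N_b}^{-1}J=(K+s_bI)^{-1}$, where
$$s_b=(\mathbf 1^T\Gamma_b^{-1}\mathbf 1)^{-1}=\min_{a^T\mathbf 1=1}a^T\Gamma_ba\le2/\gamma_0.$$
Therefore
$$\tau_b=-\frac2{(2+s_b)^2-1}\le-c.$$
By Lemma 5, one of $E_0,E_1$ has bias coefficient at least $cp$. Both have maximum degree four. If it is $E_0$, take $\Theta^*=\Theta\oplus I_k$.

*Nonzero weights.* If it is $E_1$, add to the quadratic form of $\Theta\oplus I_k$ the term
$$2w\sum_bx_b\,(x_i-x_j+x_{i'}-x_{j'}).$$
The pairs are disjoint, so $\sum_b(x_i-x_j)^2\le2\sum_{v\in V_1}(x_v-\bar x)^2$, where $\bar x$ is the average over $V_1$. This is at most $2/\gamma_0$ times the Laplacian form on $V_1$, and the same holds for $V_2$. The added term is thus at most $2w/\gamma_0$ times the original form in absolute value. For a small universal $w$, Lemma 6 preserves $\beta_e\ge cp$, and the variances remain bounded.

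In either case $\|\Theta^*\|_2\le9$, so $\theta\ge c$ and $\sigma^2\le C$. Finally, pad the model to dimension $p$ with isolated vertices, which does not change $\beta_e$. ∎

### 4.6 Proof of Theorem 4

Let $\mathbf X\in\mathbb R^{n\times p}$ be the data matrix divided by $\sqrt n$, so that $S=\mathbf X^T\mathbf X$. Let $S[E]$ list the entries of $S$ on the diagonal and on $E$. Let $\nu_E$ be the density of the image of Lebesgue measure under $\mathbf X\mapsto S[E]$. Polar coordinates in each column give
$$\nu_E(S[E])\,\pi_E=c_{n,p}\prod_iS_{ii}^{n/2-1}\cdot f_E(\hat\rho_E),\qquad\pi_E:=\prod_{\{i,j\}\in E}\sqrt{S_{ii}S_{jj}},\tag{13}$$
where $c_{n,p}$ does not depend on $E$.

Let $\mathcal A$ be the set of data matrices for which $\max_iS_{ii}\le2\sigma^2$ and
$$\|S_N^{-1}-(\Sigma^*_N)^{-1}\|_2\le\theta/4\qquad\text{whenever }|N|\le2d+1.$$
Since $\Sigma^*_N\succeq I$, both conditions hold if each whitened matrix $(\Sigma_N^*)^{-1/2}S_N(\Sigma_N^*)^{-1/2}$ is within $\theta/8$ of $I$ in spectral norm. For one set $N$ and $n\ge Cd/\theta^2$, this fails with probability at most $2e^{-cn\theta^2}$ [24, Section 4.6]. By (5) and a union bound, $\mathbb P[\mathcal A]\ge1-1/p$.

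Let $\nu_E^{\mathcal A}$ be defined like $\nu_E$, but with Lebesgue measure restricted to $\mathcal A$. Put
$$t=\frac\theta{60d},\qquad g=\frac{n\theta t}4=\frac{n\theta^2}{240d}.$$
The following deterministic lemma, proved in Appendix C, handles missing edges.

**Lemma 7.** *Let $E$ have maximum degree at most $d$, let $\bar E=E\cup E^*$, and let $l=|E^*\setminus E|$. If $n\ge4d+4$, then almost surely*
$$\nu_E(S[E])\ge(te^g)^l\,\nu_{\bar E}^{\mathcal A}(S[\bar E]).$$

False edges are handled by sufficiency. Put $F=\bar E\setminus E^*$ and $k=|F|$. The Lebesgue density of $\mathbf X$ is a function $\varphi$ of $S[E^*]$ alone. So on $\mathcal A$, the statistic $S[\bar E]$ has sub-probability density $\varphi\,\nu^{\mathcal A}_{\bar E}$. Given the diagonal, the entries indexed by $F$ lie in a box of volume $2^k\pi_F$. Integrating over this box first, we find for every $u>0$ that
$$\mathbb P\big[\mathcal A,\ \nu^{\mathcal A}_{\bar E}\,\pi_F\le u\,\nu_{E^*}\big]\le2^ku\int\varphi\,\nu_{E^*}=2^ku,\tag{14}$$
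where the densities inside the probability are evaluated at the data.

Take $u=u_k$, with $u_0=1/p$ and $u_k=e^{-\lambda k/2}$ for $k\ge1$. There are at most $(p^2/2)^k$ sets $F$ of size $k$. We may assume $p^{-\delta/2}\le1/2$, since otherwise the theorem is vacuous. The events in (14) then have total probability at most
$$\frac1p+\sum_{k\ge1}p^{-\delta k/2}\le\frac1p+2p^{-\delta/2}.$$

Suppose that $\mathcal A$ holds and none of these events occurs. By (13) and Lemma 7, every competitor $E$ satisfies
$$\frac{f_E(\hat\rho_E)}{f_{E^*}(\hat\rho_{E^*})}=\frac{\nu_E\,\pi_F}{\nu_{E^*}\,\pi_{E^*\setminus E}}>\Big(\frac{te^g}{2\sigma^2}\Big)^lu_k.$$
Consequently,
$$\mathrm{CIC}_\lambda(E)-\mathrm{CIC}_\lambda(E^*)>l\Big(2g-2\log\frac{2\sigma^2}t-\lambda\Big)+(2\log u_k+\lambda k).$$
By (5), the coefficient of $l$ is at least $2\log p$. The last bracket is zero if $k\ge1$. If $k=0$, it equals $-2\log p$, but then $E\ne E^*$ forces $l\ge1$. The difference is positive in both cases. ∎

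## 5 Discussion

For general Gaussian graphical models, the worst-case sample size for likelihood comparisons is governed by the product of the number of vertices and the number of edges. The threshold is $pq$ for the $\chi^2_1$ approximation and $pq/\log p$ for the EBIC. Both come from the bias coefficient $\beta_e$, which arises from estimating the nuisance parameters. Conditioning avoids that estimation and gives a logarithmic requirement on bounded-degree graphs.

These thresholds describe the worst case, and particular models may behave much better. It would be useful to estimate $\beta_e$ from data, as a diagnostic for a fitted graph. The conditional criterion also raises a computational question that we have not addressed: we do not have an efficient method for evaluating $f_E$ on general graphs, or for minimizing the criterion.

## Appendix A. Proof of Lemma 3

Let $Y=P(gg^T-I)=\sum_a\eta_aB_a$, where $g$ is standard Gaussian and $\eta_a=g^TB_ag-\operatorname{tr}B_a$. The Gaussian moment formulas give
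$$\mathbb E\eta_a\eta_b=2\delta_{ab},\qquad\mathbb E\eta_a^4=12+48\operatorname{tr}B_a^4\le60.$$
Hence $\mathbb EY^2=2Q$ and $\mathbb E\operatorname{tr}Y^4\le\mathbb E\|Y\|_F^4\le60m^2$. Also $A_1=-n^{-1}\sum_kY_k$ for independent copies $Y_k$ of $Y$. This gives the stated mean.

In the expansion of $\mathbb Er^2=\mathbb E\operatorname{tr}A_1^4$, a term vanishes if some index appears exactly once. Using $\operatorname{tr}(Y_1Y_2Y_1Y_2)\le\operatorname{tr}(Y_1^2Y_2^2)$, we obtain
$$\mathbb Er^2\le\frac{60m^2}{n^3}+\frac{12\|Q\|_F^2}{n^2}\le\frac{72pm}{n^2}.$$
The last step uses (3) and $m\le p^2\le pn$.

For the variance, write
$$n^2\langle B,A_1^2\rangle=\sum_k\langle B,Y_k^2\rangle+2\sum_{j<k}\operatorname{tr}(BY_jY_k).$$
The summands are uncorrelated. Each term of the first sum has variance at most $\mathbb E\operatorname{tr}Y^4\le60m^2$. Conditioning on $Y_1$ gives
$$\mathbb E[\operatorname{tr}(BY_1Y_2)]^2\le2\,\mathbb E\|BY_1\|_F^2=4\operatorname{tr}(B^2Q)\le4p.$$
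The total variance is at most $60nm^2+8n^2p$. Dividing by $n^4$ proves the claim. ∎

## Appendix B. Proof of Lemma 6

Primes denote the objects associated with $\Theta'$. Take the polar decomposition $\Sigma'^{1/2}\Theta^{1/2}=OT$, so that $T$ is symmetric and $\|T-I\|_2\le C\eta$. For every graph $E'$ we have $\mathcal L'_{E'}=OT\mathcal L_{E'}TO^T$. Conjugating all subspaces by an orthogonal matrix does not change the bias coefficient, so we may take $O=I$.

The map $U\mapsto TUT$ is within $C\eta$ of the identity as an operator on matrices with the Frobenius norm. The projections onto $\mathcal L_E$ and $\mathcal L_{E+e}$ therefore change by at most $C\eta$ in operator norm. Their difference is the projection onto $B_e$. So, with a suitable choice of sign, $\|B_e'-B_e\|_F\le C\eta$.

For a vector $v$, the number $v^TQ'v$ is the trace over $\mathcal L'_E$ of the nonnegative quadratic form $U\mapsto\|Uv\|_2^2$. The matrices $TB_aT$ form a basis of $\mathcal L'_E$ whose Gram matrix is within $C\eta$ of the identity in spectral norm. Therefore
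$$v^TQ'v=(1+O(\eta))\sum_a\|TB_aTv\|_2^2=(1+O(\eta))\,v^TTQTv,$$
uniformly in $v$. Applying this to an eigenbasis of $Q'-TQT$ shows that $\|Q'-TQT\|_F\le C\eta\|TQT\|_F$. It follows that $\|Q'-Q\|_F\le C\eta\|Q\|_F$. Combining the two estimates with (3) proves the lemma. ∎

## Appendix C. Proof of Lemma 7

We construct a flow on data matrices that keeps $S[E]$ fixed, moves the entries on the missing edges, and expands volume.

*The vector field.* Let $N_j$ consist of $j$ and its neighbors in $\bar E$, so that $|N_j|\le2d+1$. Write $x_j$ for the $j$-th column of $\mathbf X$, and $\mathbf X_N$ for the columns indexed by $N$. For $\Delta\in\mathcal S_{\bar E}$, consider
$$\dot x_j=\tfrac12\,\mathbf X_{N_j}S_{N_j}^{-1}\Delta_{N_j,j},\qquad j=1,\dots,p.\tag{15}$$
For $i\in N_j$ we have $x_i^T\dot x_j=\Delta_{ij}/2$. Hence $S[\bar E]$ moves with constant velocity $\Delta[\bar E]$.

The same calculation applies to any graph of maximum degree less than $n$. It shows that the map from $\mathbf X$ to the corresponding entries of $S$ is a submersion almost everywhere. This map is also proper, because the diagonal is included. Hence all the densities used above exist.

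*Its divergence.* For a fixed vector $a$ and $j\in N$, the derivative of $\mathbf X_NS_N^{-1}a$ with respect to $x_j$ is the matrix
$$(S_N^{-1}a)_j\,\big(I-\mathbf X_NS_N^{-1}\mathbf X_N^T\big)-\big(\mathbf X_NS_N^{-1}\mathbf 1_{\{j\}}\big)\big(\mathbf X_NS_N^{-1}a\big)^T.$$
Its trace is $(n-|N|-1)(S_N^{-1}a)_j$, as in the Stein–Haff identity [8]. So the divergence of (15) is
$$\frac12\sum_j(n-|N_j|-1)\sum_{i\in N_j}(S_{N_j}^{-1})_{ji}\Delta_{ij}.\tag{16}$$

*Control along the flow.* Let $\Delta$ be supported on $E^*\setminus E$, with $\operatorname{sign}(\Theta^*_{ij})\Delta_{ij}\in[t,2t]$ on each of these edges. Such matrices form a box of volume $t^l$. Start the flow in $\mathcal A$. As long as
$$\|S_{N_j}^{-1}-(\Sigma^*_{N_j})^{-1}\|_2\le\theta/2\qquad\text{for all }j,\tag{17}$$
we have $\|S_{N_j}^{-1}\|_2\le2$. This gives $\|\dot x_j\|_2\le t\sqrt{2d}$ and $\|\dot{\mathbf X}_{N_j}\|_2\le\sqrt6\,dt$. The time derivative of $S_{N_j}^{-1}$ then has spectral norm at most
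$$2\|S_{N_j}^{-1}\|_2^{3/2}\|\dot{\mathbf X}_{N_j}\|_2\le14\,dt<\theta/4.$$
The initial error in (17) is at most $\theta/4$. By continuity, the flow exists for one unit of time and satisfies (17) throughout.

The set $N_j$ contains all true neighbors of $j$. So the Schur complement formula gives $((\Sigma^*_{N_j})^{-1})_{ji}=\Theta^*_{ji}$ for $i\in N_j$. By (17), each of the $2l$ nonzero products $(S_{N_j}^{-1})_{ji}\Delta_{ij}$ in (16) is at least $\theta t/2$. Since $n-|N_j|-1\ge n/2$, the divergence is at least $nl\theta t/4=gl$.

*Comparison of volumes.* The time-one map is injective on $\mathcal A$ and translates $S[\bar E]$ by $\Delta[\bar E]$. By Liouville's formula, its Jacobian determinant is at least $e^{gl}$. Hence, for each $\Delta$ in the box,
$$\nu_{\bar E}(s+\Delta[\bar E])\ge e^{gl}\,\nu^{\mathcal A}_{\bar E}(s)\qquad\text{for almost every }s.$$
The density $\nu_E$ is the integral of $\nu_{\bar E}$ over the coordinates in $E^*\setminus E$. Integrating the last inequality over the box, by Fubini's theorem, proves the claim for almost every $s$. Since $S[\bar E]$ has a density, the claim holds almost surely. ∎

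## References

[1] O. Barndorff-Nielsen and D. R. Cox. Edgeworth and saddle-point approximations with statistical applications. *J. R. Statist. Soc. B*, 41, 1979.

[2] M. S. Bartlett. Properties of sufficiency and statistical tests. *Proc. R. Soc. Lond. A*, 160, 1937.

[3] J. Chen and Z. Chen. Extended Bayesian information criteria for model selection with large model spaces. *Biometrika*, 95, 2008.

[4] T. M. Cover. Enumerative source encoding. *IEEE Trans. Inform. Theory*, 19, 1973.

[5] A. P. Dempster. Covariance selection. *Biometrics*, 28, 1972.

[6] P. S. Eriksen. Tests in covariance selection models. *Scand. J. Statist.*, 23, 1996.

[7] R. Foygel and M. Drton. Extended Bayesian information criteria for Gaussian graphical models. *Advances in Neural Information Processing Systems*, 2010. arXiv:1011.6640.

[8] L. R. Haff. An identity for the Wishart distribution with applications. *J. Multivariate Anal.*, 9, 1979.

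[9] Y. He, B. Meng, Z. Zeng and G. Xu. On the phase transition of Wilks' phenomenon. *Biometrika*, 108, 2021.

[10] S. Hoory, N. Linial and A. Wigderson. Expander graphs and their applications. *Bull. Amer. Math. Soc.*, 43, 2006.

[11] B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 28, 2000.

[12] K. Lee and X. Cao. Bayesian inference for high-dimensional decomposable graphs. *Electron. J. Statist.*, 15, 2021. arXiv:2004.08102.

[13] P. McCullagh and R. Tibshirani. A simple method for the adjustment of profile likelihoods. *J. R. Statist. Soc. B*, 52, 1990.

[14] S. Misra, M. Vuffray and A. Y. Lokhov. Information theoretic optimal learning of Gaussian graphical models. *Conference on Learning Theory*, 2020. arXiv:1703.04886.

[15] J. Neyman and E. L. Scott. Consistent estimates based on partially consistent observations. *Econometrica*, 16, 1948.

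[16] Y. Niu, D. Pati and B. K. Mallick. Bayesian graph selection consistency under model misspecification. *Bernoulli*, 27, 2021. arXiv:1901.04134.

[17] T. P. Peixoto. Nonparametric Bayesian inference of the microcanonical stochastic block model. *Phys. Rev. E*, 95, 2017.

[18] B. T. Porteous. Stochastic inequalities relating a class of log-likelihood ratio statistics to their asymptotic $\chi^2$ distribution. *Ann. Statist.*, 17, 1989.

[19] S. Portnoy. Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Ann. Statist.*, 16, 1988.

[20] P. Ravikumar, M. J. Wainwright, G. Raskutti and B. Yu. High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. *Electron. J. Statist.*, 5, 2011. arXiv:0811.3628.

[21] N. Sartori. Modified profile likelihoods in models with stratum nuisance parameters. *Biometrika*, 90, 2003.

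[22] G. Schwarz. Estimating the dimension of a model. *Ann. Statist.*, 6, 1978.

[23] P. Sur, Y. Chen and E. J. Candès. The likelihood ratio test in high-dimensional logistic regression is asymptotically a rescaled chi-square. *Probab. Theory Related Fields*, 175, 2019.

[24] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
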